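# Task Offloading with Deadlines over Fading Channels: An Exact Condition for Guaranteed Whittle Indexability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whittle index (WI) policies schedule deadline-constrained tasks in mobile edge computing (MEC) by ranking one number per user. Xu et al. established indexability and gave a closed-form WI when uploads never fail, the channel is frozen during a task, and the penalty for unfinished work is quadratic. In this paper, an observed finite Markov channel determines in each slot the success probability of an upload, the distribution of its batch size, and its energy saving. We characterize the finite sets of such link modes that are indexable for every channel (outages allowed), local computing speed, deadline, nondecreasing penalty and discount factor below one. All modes must share one batch distribution. In addition, each mode other than the least reliable ones must lie on a line, with nonnegative slope and nonpositive intercept, that bounds all (success probability, saving) pairs from above. Thus fixed-power transmission of a fixed batch is always indexable, whereas any dependence of the batch distribution on the channel admits a non-indexable instance. For a frozen channel, unit local speed and a nonnegative saving, we also extend the closed form to all nondecreasing penalties and give a stopping-time formula for random service with convex penalties.

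## I. Introduction

### A. Mobile Edge Computing

In MEC, a wireless device sends part of a computation to a server at its base station (BS). When users outnumber servers, the BS must decide in every slot who may offload, weighing energy against deadlines. This is a restless multi-armed bandit (RMAB), a class of problems that is PSPACE-hard in general [3]. Whittle's method [2] reduces the decision to a ranking of users, provided that each user's problem is *indexable*.

### B. Task Offloading over Fading Channels

Xu et al. [1] studied asynchronous tasks that advance by one subtask per slot locally and by $k$ subtasks per slot when offloaded. Their main results are indexability and a closed-form WI. In their model every upload succeeds, and the channel does not change before the deadline.

A channel that fades during a task can change the energy of an upload, its chance of success, and the work it carries. The last two effects obstruct the existing proofs, which show that the advantage of offloading decreases with the price of a server. Once the success probability varies, this advantage can increase with the price, because one reliable upload replaces several unreliable ones. We determine exactly which sets of link modes nevertheless guarantee indexability.

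### C. Contribution

- We prove indexability for every *admissible* set of link modes (Definition 2, Theorem 1). The result allows any observed finite Markov channel, random local and remote service, and any nondecreasing penalty.
- For a channel frozen during the task, unit local speed and a nonnegative saving, we give two explicit expressions for the WI (Theorem 2). One covers deterministic service with any nondecreasing penalty. The other covers random service with a convex penalty. Each contains the formula of [1].
- We prove that admissibility is necessary for the guarantee (Theorem 3). Every other finite set of modes, together with outages, produces a non-indexable instance with a convex penalty for all discount factors close to one.

### D. Related Work

Apart from [1], the closest work is by Yu, Xu and Tong [4]. They proved indexability for deterministic unit service, a convex penalty and a Markov processing cost, and found a closed form for constant cost. Nakhleh et al. [5] proved strong indexability for deadline scheduling. Sharma and Meshram [6] recently added fairness constraints while keeping deterministic unit service. We borrow from [4] and [1] the idea of bounding, by induction, the derivative of a difference of value functions. Their bound is a constant. Ours is a concave function of the difference itself.

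Deadlines with random service appear in the real-time broadcast model of Raghunathan et al. [7]. They also appear in the perishable inventory model of Graczová and Jacko [8], who proved indexability under an assumed structure of the optimal policy. Completion probabilities driven by a Markov channel were studied by Jacko [9] and by Cecchi and Jacko [10], mainly for two or three channel states and for flows without deadlines. Our stopping-time formula follows the pattern of the Gittins index [11]. A wider survey is given in [12].

### E. Organization

Sections II and III describe the system and the RMAB. Section IV states the positive results, and Section V states the converse. Section VI gives examples, and Section VII concludes. The proofs are in the appendices.

*Notation:* $x^+=\max(x,0)$, $\mathbf 1(\cdot)$ is an indicator, and $\mathbb E[Z;B]=\mathbb E[Z\mathbf 1(B)]$. A dot denotes the right derivative with respect to the subsidy $\delta$.

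## II. System Model

### A. Task Arrival Model

There are $N$ users and $M<N$ servers. Parameters may differ between users, and we omit the user subscript. A task reveals its size and deadline on arrival, and both are bounded. As in [1], it occupies its user until the deadline, even if it is finished earlier. Arrivals do not depend on scheduling decisions.

### B. Computation Model

In each slot the user processes $Y$ subtasks locally. These amounts are i.i.d. with finite support in $\{0,1,\dots\}$. A successful upload removes a further batch of $X$ subtasks.

### C. Communication Model

The link has a finite nonempty set $\mathcal M$ of *modes*. Mode $m$ specifies:

- a success probability $p_m\in(0,1]$;
- a finitely supported distribution $\mu_m$ of $X$ on $\{1,2,\dots\}$;
- an expected energy saving $E_m\in\mathbb R$ per attempt.

The channel is a finite Markov chain that is observed at the start of each slot and is unaffected by actions. Each channel state $h$ is labelled with a mode or with *outage*, and we write $p_h,\mu_h,E_h$ for its parameters. In outage, $p_h=E_h=0$. Several states may share a label, and the channel may be redrawn when a task arrives. Given $h$, the local service, the success event, the batch and the next state $h'$ are independent of one another and of the past.

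A task in [1] is the case of one mode with $p=1$, $Y\equiv1$ and $X\equiv k-1$, where $k\ge2$. The model of [4] has $p_m=1$, $Y\equiv0$ and $X\equiv1$.

## III. Restless Multi-Armed Bandit Formulation

*1) System State:* A user's state is $(\tau,b,h)$, where $\tau$ slots and $b$ subtasks remain. All values $b\le0$ represent a finished task. An idle user has $\tau=b=0$.

*2) Action:* The action is $u=1$ if the user is selected and $u=0$ otherwise.

*3) State Transition:* In each slot of a task, $\tau$ decreases by one. The workload becomes $b-Y-X$ if $u=1$ and the upload succeeds, and $b-Y$ otherwise.

*4) Reward Function:* The slot reward is $E_hu\mathbf 1(b>0)$. In the last slot of a task we subtract $F(b')$, where $b'$ is the workload left. The penalty $F$ is nondecreasing and vanishes on $b'\le0$.

*5) Objective:* The BS selects $M$ users per slot to maximize the expected total reward, discounted by $\beta\in(0,1)$.

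## IV. Whittle Index Based Task Offloading Policy

### A. Whittle Relaxation

Relaxing the server constraint gives one problem per user, with a subsidy $\delta$ for each passive slot. Up to a constant, this is a charge $\delta$ for each selection. Rewards after the current deadline do not depend on the actions taken before it, so it suffices to study one task.

Put $V_0(b,h)=-F(b)/\beta$. For $\tau\ge1$, the Bellman equation is

$$
\begin{aligned}
G_\tau(b,h)&=\beta\,\mathbb E\big[V_{\tau-1}(b-Y-X,h')-V_{\tau-1}(b-Y,h')\big],\\
A_\tau(b,h)&=E_h\mathbf 1(b>0)-\delta+p_hG_\tau(b,h),\\
V_\tau(b,h)&=\beta\,\mathbb E\,V_{\tau-1}(b-Y,h')+A_\tau(b,h)^+ .
\end{aligned}\tag{1}
$$

Here $G$ is the value of a successful upload and $A$ is the advantage of selection. In outage the distribution of $X$ is immaterial. For idle users, finished tasks and outage states, $A=-\delta$.

### B. Whittle Index Based Policy

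**Definition 1 (Indexability and WI [2]).** An arm is indexable if, in every state, the set $\{\delta:A\le0\}$ has the form $[\omega,\infty)$ with $\omega\in\mathbb R$. The number $\omega$ is the WI of the state.

Let $p_{\min}=\min_{m\in\mathcal M}p_m$.

**Definition 2 (Admissibility).** The set $\mathcal M$ is admissible if both of the following hold.

- **(C1)** All batch distributions $\mu_m$ are equal.
- **(C2)** For every $m$ with $p_m>p_{\min}$, there are $\rho_m,\epsilon_m\ge0$ such that

$$
E_j\le\rho_mp_j-\epsilon_m\quad\text{for all }j\in\mathcal M,\qquad\text{with equality for }j=m. \tag{2}
$$

**Theorem 1.** *If $\mathcal M$ is admissible, the arm is indexable for every channel, local service distribution, arrival process and penalty in Sections II and III, and for every $\beta\in(0,1)$. Moreover, for an unfinished task whose current mode is $m$:*

1. *if $p_m=p_{\min}$, then $\dot A\le-(1-\beta)$;*
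2. *if $p_m>p_{\min}$, then $A>0$ for $\delta<-\epsilon_m$, and $A/(\delta+\epsilon_m)$ is nonincreasing for $\delta>-\epsilon_m$.*

*Proof:* See Appendix A.

Under (C1), the theorem covers the following links.

- *Fixed power.* Suppose an attempt costs energy $\epsilon\ge0$ and a success avoids local energy $\rho\ge0$. Then $E_m=\rho p_m-\epsilon$, so (C2) holds for arbitrary success probabilities.
- *Power control.* If all $p_m$ are equal, (C2) is vacuous and the savings may vary arbitrarily. This case contains the indexability theorems of [1] and [4].
- *Diminishing returns.* Condition (C2) holds if the points $(p_m,E_m)$ lie on a nondecreasing concave curve whose tangents have nonpositive intercepts.

We next give explicit expressions for the index.

**Theorem 2.** *Suppose the channel stays in one mode $(p,\mu,E)$ until the deadline, with $E\ge0$ and $Y\equiv1$. Let $\tau,b\ge1$.*

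*(a) If $p=1$ and $X\equiv k-1$, then for every nondecreasing penalty,*

$$
\omega(\tau,b)=E+\beta^{\tau-1}\min_{1\le j\le\tau}
\frac{F(b-k\tau+j(k-1))-F(b-k\tau)}{1+\beta+\dots+\beta^{j-1}}. \tag{3}
$$

*(b) Let $p$ and $\mu$ be arbitrary and let $F$ be convex. Let $X'$ equal $X$ with probability $p$ and $0$ otherwise, and put $\varphi(y)=\mathbb E[F(y-1)-F(y-1-X')]$. Let $b_t$ be the workload after $t$ consecutive selections, starting from $b_0=b$. Then*

$$
\omega(\tau,b)=E+\max_{\sigma}
\frac{\beta^{\tau-1}\,\mathbb E[\varphi(b_{\tau-1});\sigma=\tau]}{1-\mathbb E[\beta^\sigma;\sigma<\tau]}, \tag{4}
$$

*where $\sigma$ ranges over the stopping times of $(b_t)$ with values in $\{1,\dots,\tau\}$.*

*Proof:* See Appendix B.

For convex $F$, the minimum in (3) is attained at $j=1$. For deterministic service, the maximum in (4) is attained at $\sigma=\tau$. Both then give the four-case formula of [1, Theorem 2].

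**Remark 1.** The restriction $E\ge0$ is also needed for the formula in [1]. Take $\tau=b=k=2$ and $E<0$. For $E<\delta<0$, (1) gives $A=E-(1+\beta)\delta$. The WI is therefore $E/(1+\beta)$, whereas that formula gives $E$. Theorem 1 allows savings of either sign.

### C. Implementations

Each user reports its WI, and the BS selects the $M$ largest. For admissible modes outside Theorem 2, the WI can be found by bisection on the sign of $A$. With $\rho^*=\max_jE_j^+/p_j$, Appendix A shows that the WI of an unfinished task in mode $m$ lies in

$$
\Big[E_m-p_m\rho^*,\ \max_jE_j^++F(b)\Big].
$$

Each bisection step evaluates (1) at $O(\tau b)$ task states per channel state.

## V. Limits of Index Based Offloading

**Theorem 3.** *Suppose $\mathcal M$ is not admissible. For every $\beta<1$ sufficiently close to one, there are a channel labelled by $\mathcal M$ and outage, a convex penalty, a state, and subsidies $0<\delta_1<\delta_2$ such that*

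$$
A(\delta_1)<0<A(\delta_2).
$$

*One may take $Y\equiv0$. If (C1) fails, $Y$ may be any constant.*

*Proof:* See Appendix C.

The inequalities are strict, so the failure does not depend on tie-breaking. By continuity, it also occurs for a channel whose transition probabilities are all positive. Theorems 1 and 3 give the following characterization.

**Corollary 1.** *A finite set of modes makes every instance of the model in Sections II and III indexable if and only if it is admissible.*

## VI. Numerical Results

### A. Two Non-Indexable Links

Both examples use $Y\equiv1$ and $F(b)=(b^+)^2$, as in [1], with $\beta=0.9$ and $\tau=3$. Neither needs an outage.

*Failure of (C1).* Let $b=7$, with reliable uploads and zero savings. Offloading processes $k=4$ subtasks in the first slot and $k=3$ in the other two. For $\delta\ge0$, comparing the least costs after waiting and after offloading gives

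$$
A=\min\{12.96,\ 0.81\delta+3.24,\ 1.71\delta\}-\min\{\delta+0.81,\ 1.81\delta\}.
$$

Thus $A(0.5)=-0.05$ and $A(2)=0.61$.

*Failure of (C2).* Let $b=4$ and $X\equiv1$. The first slot has $(p,E)=(1,-e)$, and the other two have $(p,E)=(1/2,0)$. For $0\le\delta\le0.4$, a user that skips the first slot should try until one upload succeeds. Hence

$$
A=(1.305\delta+0.2025)-(\delta+e).
$$

For $e=0.25$, this is negative at $\delta=0.1$ and positive at $\delta=0.4$. For $e=0$ the modes are admissible, so the arm is indexable even though $A$ increases on this interval.

### B. A Hard Deadline

The penalty $F(b)=\alpha\mathbf 1(b>0)$ counts missed deadlines. For $k\tau-k+2\le b\le k\tau$, (3) gives

$$
\omega=E+\alpha\beta^{\tau-1}\frac{1-\beta}{1-\beta^\tau}.
$$

Inserting this non-convex penalty into the formula of [1] would give $E+\alpha\beta^{\tau-1}$. For $\beta=0.99$ and $\tau=10$, that overstates the deadline term by a factor of about $9.6$.

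### C. Discussion

Corollary 1 concerns a guarantee over all instances. An inadmissible set can still be indexable for a particular channel, local speed or discount factor. Our results concern the existence and value of the WI. We do not bound the optimality gap of the $N$-user policy.

## VII. Conclusions

We characterized the sets of link modes that guarantee indexability of discounted deadline offloading over an observed Markov channel. Reliability and energy may vary together as (C2) permits, while the batch distribution must stay fixed. For a frozen channel, unit local speed and nonnegative savings, we also extended the explicit index to non-convex penalties and, for convex penalties, to random service.

## Appendix A: Proof of Theorem 1

Use the common batch distribution in (1) at all channel states, including outage. By induction, all functions in (1) are continuous and piecewise linear in $\delta$, with finitely many pieces. Also $G_\tau(b,h)=0$ for $b\le0$.

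*Step 1: A recursion for $G$.* The function $G_1=\mathbb E[F(b-Y)-F(b-Y-X)]$ is nonnegative and independent of $\delta$. Substitute the last line of (1) into the first, and exchange the order of the independent workload decrements. This gives

$$
G_{\tau+1}(b,h)=\beta\,\mathbb EZ,\qquad
Z=G_\tau(b_0,h')-A_\tau(b_0,h')^++A_\tau(b_1,h')^+, \tag{5}
$$

where $b_0=b-Y$ and $b_1=b_0-X$.

For a fixed outcome, write $g_i=G_\tau(b_i,h')$ and $A^{(i)}=A_\tau(b_i,h')$. If $b_0\le0$ or $h'$ is an outage state, then $A^{(0)}=A^{(1)}=-\delta$ and $Z=g_0$. Call these outcomes *trivial*. For any other outcome, let $(p,E)$ be the parameters of $h'$. Then

$$
Z=\min\{g_0,\ (1-p)g_0+\delta-E\}+(A^{(1)})^+. \tag{6}
$$

*Step 2: A lower bound.* Let $\rho\ge0$ satisfy $E_j\le\rho p_j$ for all $j$. We claim that $G_\tau\ge-\beta\rho$ everywhere. This holds for $\tau=1$.

Assume it for $\tau$, so that $g_0,g_1\ge-\rho$. Trivial outcomes have $Z\ge-\rho$. In the others, the minimum in (6) is nondecreasing in $g_0$, so it is at least $-\rho-(E-\rho p-\delta)^+$. Also $A^{(1)}\ge E-\rho p-\delta$. This follows from $g_1\ge-\rho$ if $b_1>0$, and from $E\le\rho p$ if $b_1\le0$. Hence $Z\ge-\rho$, and (5) proves the claim.

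The claim applies to $\rho^*$ and to every $\rho_m$. For an unfinished task in a mode with $p_m>p_{\min}$, it gives

$$
A=p_m(G+\rho_m)-(\delta+\epsilon_m)\ \ge\ p_m(1-\beta)\rho_m-(\delta+\epsilon_m). \tag{7}
$$

In particular, $A>0$ when $\delta<-\epsilon_m$.

*Step 3: An invariant convex set.* Fix $\delta$ outside the finite set consisting of $0$, the numbers $-\epsilon_m$, and the breakpoints of all $G_\tau$ and $A_\tau^+$. Define

$$
\psi(g)=\min\Big(\Big\{\frac1{p_{\min}}\Big\}\cup
\Big\{\frac{g+\rho_m}{\delta+\epsilon_m}:\ p_m>p_{\min},\ \delta+\epsilon_m>0\Big\}\Big).
$$

This function is concave and nondecreasing, and $\psi(0)\ge0$. Therefore $\mathcal C=\{(g,d):d\le\psi(g)\}$ is convex and contains $(g,0)$ for all $g\ge0$.

Put $\theta_j=(\delta-E_j)/p_j$. An unfinished task in mode $j$ has $A=p_j(G-\theta_j)$. By (2), $\theta_j+\rho_m\ge(\delta+\epsilon_m)/p_j$, with equality for $j=m$. Consequently,

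$$
\psi(\theta_j)\ge1/p_j,\quad\text{with equality if }p_j=p_{\min}\text{ or }\delta+\epsilon_j>0. \tag{8}
$$

We prove by induction that

$$
(G_\tau,\dot G_\tau)\in\mathcal C\quad\text{in every state}. \tag{9}
$$

The case $\tau=1$ follows from Step 1. Since $\mathcal C$ is convex and contains the origin, (5) reduces the induction step to showing $(Z,\dot Z)\in\mathcal C$. This is immediate for trivial outcomes.

For any other outcome, write $z_i=(g_i,\dot g_i)$ and $\theta=(\delta-E)/p$. The value and derivative of $g_0-(A^{(0)})^+$ form the point

$$
z_0\quad\text{if }A^{(0)}\le0,\qquad (1-p)z_0+p(\theta,1/p)\quad\text{if }A^{(0)}>0. \tag{10}
$$

Both points belong to $\mathcal C$, by (8) and convexity. There are four cases.

1. *$b_1\le0$.* Then $(Z,\dot Z)$ is the point (10) plus $((-\delta)^+,-\mathbf 1(\delta<0))$. It belongs to $\mathcal C$ because $\psi$ is nondecreasing.
2. *$b_1>0$ and $A^{(1)}\le0$.* Then $(Z,\dot Z)$ is the point (10).
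3. *$b_1>0$ and $A^{(0)},A^{(1)}>0$.* Then $(Z,\dot Z)=(1-p)z_0+pz_1\in\mathcal C$.
4. *$b_1>0$ and $A^{(0)}\le0<A^{(1)}$.* Then $g_0\le\theta<g_1$ and $Z=g_0+p\ell$, where $\ell=g_1-\theta$. Since $A^{(0)}\le0$, (7) and the choice of $\delta$ put this mode in the equality case of (8). Thus $\psi(\theta)=1/p$. Using concavity twice,

$$
\begin{aligned}
\dot Z=\dot g_0+p\dot g_1-1
&\le\psi(g_0)+p\,[\psi(\theta+\ell)-\psi(\theta)]\\
&\le\psi(g_0)+\psi(\theta+p\ell)-\psi(\theta)\\
&\le\psi(g_0+p\ell)=\psi(Z).
\end{aligned}
$$

This proves (9). It also shows that $\dot G_\tau\le\beta/p_{\min}$.

*Step 4: The sign of $A$.* If $p_m=p_{\min}$, then $\dot A=p_m\dot G-1\le-(1-\beta)$. If $p_m>p_{\min}$ and $\delta>-\epsilon_m$, then (9) gives $(\delta+\epsilon_m)\dot G\le G+\rho_m$. By the equality in (7), this says

$$
(\delta+\epsilon_m)\dot A\le A.
$$

These bounds hold outside a finite set, so piecewise linearity gives assertions 1 and 2 of the theorem.

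For $\delta\ge\max_jE_j^+$, no slot has a positive net reward, and never selecting is feasible. Hence $-F(b)\le\beta V_{\tau-1}(b',h')\le0$ for $b'\le b$, and $G\le F(b)$. It follows that $A\le0$ for $\delta\ge\max_jE_j^++F(b)$. By Step 2, $A>0$ for $\delta<E_m-p_m\rho^*$.

Thus $\{\delta:A\le0\}$ is a closed half-line, unless possibly $p_m>p_{\min}$ and $A=0$ at $\delta_0=-\epsilon_m$.

*Step 5: The remaining tie.* In this situation (7) forces $\rho_m=0$. Then $G\ge0$ in every state by Step 2, and $E_j\le\delta_0$ for all $j$ by (2). We prove two statements at $\delta=\delta_0$, for all states:

$$
(\mathrm i)_\tau:\ G_\tau=0\Rightarrow\dot G_\tau\le1,\qquad
(\mathrm{ii})_\tau:\ A_\tau=0\Rightarrow\dot A_\tau\le0.
$$

Statement $(\mathrm i)_1$ holds because $\dot G_1=0$.

Assume $(\mathrm i)_\tau$. Statement $(\mathrm{ii})_\tau$ is clear when $A_\tau=-\delta$. It follows from assertions 1 and 2 in every mode except those with $p_j>p_{\min}$ and $\epsilon_j=-\delta_0$. In such a mode $A_\tau=p_j(G_\tau+\rho_j)$. So $A_\tau=0$ implies $G_\tau=0$, and hence $\dot A_\tau\le p_j-1\le0$.

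Next suppose $G_{\tau+1}=0$. Every outcome has $Z\ge0$, so every outcome of positive probability has $Z=0$. For trivial outcomes, $(\mathrm i)_\tau$ gives $\dot Z\le1$. For the others, both terms of (6) are nonnegative and therefore vanish. The second term has right derivative zero by $(\mathrm{ii})_\tau$. If $g_0=0$, the first term has right derivative at most $\dot g_0\le1$. If $g_0>0$, then $p=1$, and the minimum is attained by $\delta-E$, whose derivative is $1$. Hence $\dot Z\le1$, which proves $(\mathrm i)_{\tau+1}$.

By (ii) and piecewise linearity, a tie at $\delta_0$ is followed by an interval on which $A\le0$. Assertion 2 extends this to all larger $\delta$. ∎

## Appendix B: Proof of Theorem 2

Let $c=\delta-E\ge0$. Change the net reward for selecting a finished task from $-\delta$ to $-c$. Neither is positive, so all value functions, and all advantages at $b\ge1$, are unchanged. Every selection now costs $c$.

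At $c=0$, always selecting is optimal, so $A\ge0$. By Theorem 1, $A$ is strictly decreasing in $\delta$ at $b\ge1$. Hence $\omega-E$ is the least $c\ge0$ for which $A\le0$.

*Part (a).* A schedule with $j$ passive slots ends with workload $b-k\tau+j(k-1)$. Because of discounting, it is cheapest to put those slots first. Its cost then exceeds that of always selecting by

$$
\beta^{\tau-1}\big[F(b-k\tau+j(k-1))-F(b-k\tau)\big]-c(1+\beta+\dots+\beta^{j-1}).
$$

The passive action is optimal in the first slot exactly when this is nonpositive for some $j\ge1$. This gives (3).

*Part (b).* We have $A_1=\varphi-c$. The substitution that gave (5) now gives

$$
A_{\tau+1}(b)=-(1-\beta)c+\beta\min\{A_\tau(b-1),0\}+\beta\,\mathbb E\big[A_\tau(b-1-X')^+\big].
$$

Convexity of $F$ makes $\varphi$ nondecreasing. By induction, each $A_\tau$ is nondecreasing in $b$. If $A_\tau(b-1)\le0$, the expectation above is zero and $A_{\tau+1}(b)\le0$. Otherwise the minimum is zero. In both cases,

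$$
A_{\tau+1}(b)^+=\Big(-(1-\beta)c+\beta\,\mathbb E\big[A_\tau(b-1-X')^+\big]\Big)^+.
$$

This is the Bellman equation of a stopping problem for $(b_t)$. Stopping pays nothing. Continuing at time $t<\tau-1$ pays $-\beta^t(1-\beta)c$, and continuing at time $\tau-1$ pays $\beta^{\tau-1}(\varphi(b_{\tau-1})-c)$. A stopping time $\sigma\ge1$ therefore has expected payoff

$$
\beta^{\tau-1}\mathbb E[\varphi(b_{\tau-1});\sigma=\tau]-c\big(1-\mathbb E[\beta^\sigma;\sigma<\tau]\big).
$$

We have $A_\tau(b)\le0$ exactly when all these payoffs are nonpositive. The last bracket is at least $1-\beta>0$, so (4) follows. ∎

## Appendix C: Proof of Theorem 3

Take $Y\equiv0$ and positive subsidies. For a function $f$ on $\mathbb Z$, write

$$
\Delta_mf(y)=p_m\,\mathbb E_{X\sim\mu_m}[f(y)-f(y-X)].
$$

A *scenario* is a channel process of fixed finite length together with a convex penalty. Let $J(b)$ be its least expected undiscounted cost, that is, charges plus penalty minus savings.

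It suffices to find a scenario, a mode $m$, a workload $b\ge1$, a number $q\in(0,1]$ and subsidies $0<\delta_1<\delta_2$ such that

$$
E_m-\delta+q\,\Delta_mJ(b)\quad\text{is negative at }\delta_1\text{ and positive at }\delta_2. \tag{11}
$$

Indeed, precede the scenario by one slot in mode $m$ and then $L=\lfloor\ln q/\ln\beta\rfloor$ outage slots. In the constructions below, this is a finite Markov channel whose state records the time and the current label. The initial advantage is $E_m-\delta+\beta^{L+1}\Delta_mJ_\beta(b)$, where $J_\beta$ is the least discounted cost of the scenario. As $\beta\to1$, we have $\beta^{L+1}\to q$ and $J_\beta\to J$.

Since (11) consists of two strict inequalities, it is enough to verify it for a limit of scenarios.

### 1) Failure of (C2)

Let (C2) fail at $m$, and put $(v_j,w_j)=(1/p_j,E_j/p_j)$. We claim that the convex hull of these points and the origin meets the open quadrant $\{v>v_m,\ w>w_m\}$.

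Otherwise, separation gives a nonzero pair $(\lambda_1,\lambda_2)\ge0$ such that $\lambda_1v+\lambda_2w\le\lambda_1v_m+\lambda_2w_m$ on the hull. Some $v_j$ exceeds $v_m$, so $\lambda_2>0$. Put $\epsilon_m=\lambda_1/\lambda_2$ and $\rho_m=\epsilon_mv_m+w_m$. The inequality at the origin gives $\rho_m\ge0$, and the inequalities at the other points give (2). This is a contradiction.

Hence there are weights $q_j\ge0$, with $q=\sum_jq_j\in(0,1]$, such that

$$
\bar v=\sum_jq_jv_j>v_m,\qquad \bar w=\sum_jq_jw_j>w_m.
$$

Choose $0<\delta_1<(\bar w-w_m)/(\bar v-v_m)<\delta_2$. Let $F(b)=\Lambda b^+$, with $\Lambda>\max_j(\delta_2v_j-w_j)^+$. The scenario draws mode $j$ with probability $q_j/q$ and keeps it for $n$ slots.

From $b=1$, making up to $i$ attempts in mode $j$ costs

$$
\big(1-(1-p_j)^i\big)(\delta v_j-w_j)+(1-p_j)^i\Lambda,
$$

which is least at $i=n$. Thus $qJ(1)\to\delta\bar v-\bar w$ as $n\to\infty$, while $J=0$ on $b\le0$. The expression in (11) tends to

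$$
p_m\big[\delta(\bar v-v_m)-(\bar w-w_m)\big],
$$

which has the required signs.

### 2) Failure of (C1)

We may assume that all savings are zero. To see this, take a counterexample with zero savings. Adding $\ell\tau$ to its initial workload gives an equivalent one with $Y\equiv\ell$. Now restore the savings, and multiply $F,\delta_1,\delta_2$ by $\lambda$. After division by $\lambda$, this is the same instance with savings $E_j/\lambda$. The strict inequalities therefore persist for large $\lambda$.

With zero savings, we will find constants $\kappa>1$ and $\gamma>0$ with the following property. For any two sufficiently large subsidies $\delta_1<\delta_2$, some limit of scenarios satisfies

$$
\Delta_mJ(b)=\kappa\delta-\gamma\qquad(\delta=\delta_1,\delta_2). \tag{12}
$$

This implies (11): take $\delta_1$ with $\kappa-\gamma/\delta_1>1$, and choose $1/q$ strictly between $\kappa-\gamma/\delta_1$ and $\kappa-\gamma/\delta_2$.

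Name two modes with different batch distributions $1$ and $2$, so that the largest batch $r$ of mode 1 is at least the largest batch of mode 2. Put $a_i=p_i\mathbb E_{\mu_i}X$. Let $U(y)$ be the expected number of mode-1 attempts needed to bring $y$ to zero or below. Then $U$ is nondecreasing, $U=0$ on $y\le0$, and $\Delta_1U=1$ on $y\ge1$. Put $D=\Delta_2U$.

**Lemma 1.** *The sequence $D(y)-a_2/a_1$, $y\ge1$, takes both strictly positive and strictly negative values.*

*Proof:* Let $T_i(z)=p_i\sum_{j\ge0}\Pr_{\mu_i}(X>j)z^j$. Then $T_i(0)=p_i$ and $T_i(1)=a_i$. On functions vanishing for $y\le0$, the operator $\Delta_i$ multiplies the generating function by $(1-z)T_i(z)$. Hence

$$
\sum_{y\ge1}\Big(D(y)-\frac{a_2}{a_1}\Big)z^y=\frac z{1-z}\Big(\frac{T_2(z)}{T_1(z)}-\frac{T_2(1)}{T_1(1)}\Big).
$$

The ratio $T_2/T_1$ is not constant, because $\mu_1\ne\mu_2$. Since $\deg T_2\le\deg T_1$, it has a pole. The right side has no pole on $[0,\infty)$, because $T_1>0$ there and the singularity at $1$ is removable. The series therefore has a finite positive radius of convergence and no singularity on the positive axis.

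Pringsheim's theorem [13, Theorem IV.6] states that a power series with nonnegative coefficients and finite positive radius of convergence $R$ is singular at $z=R$. Applying it to the series and to its negative proves the lemma. ∎

**Lemma 2.** *Suppose $\Delta_if\le\delta$ on $y<y_0$ and $\Delta_if\ge\delta$ on $y\ge y_0$. As $n\to\infty$, the least undiscounted cost of $n$ slots in mode $i$, with terminal cost $f$, tends to the cost of selecting until $y<y_0$.*

*Proof:* A policy's expected cost is $f(y)$ plus the expected sum, over its attempts, of $\delta-\Delta_if$ at the current position. Successive attempts follow the same nonincreasing random walk under every policy. The summands are nonpositive before this walk falls below $y_0$ and nonnegative afterwards. It is therefore optimal to select until that time, or until the slots run out. The time has finite mean, which gives the limit. ∎

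Use the shifted workload $y=b-r$. Fix $a_1<\delta_1<\delta_2$ and $\Lambda\ge\delta_2/p_{\min}$. For an integer $x\ge1$ and a number $\Lambda'\ge0$, take the penalty

$$
\widetilde F(y)=(y+r)^++\Lambda y^++\Lambda'(y-x+1)^+.
$$

It is convex, nondecreasing, and zero for $b\le0$. It satisfies $\Delta_1\widetilde F\le a_1<\delta$ on $y\le0$, and $\Delta_1\widetilde F\ge p_1\Lambda\ge\delta$ on $y\ge1$.

A mode-1 walk started at $y\ge1$ first becomes nonpositive in $[1-r,0]$, where $\widetilde F(y)=y+r$. By Lemma 2 and Wald's identity, a long run of mode 1 has limiting cost

$$
\Phi(y)=(\delta-a_1)U(y)+(y+r)^+,
$$

whatever the value of $\Lambda'$. For $y\ge1$,

$$
\Delta_1\Phi(y)=\delta,\qquad \Delta_2\Phi(y)=(\delta-a_1)D(y)+a_2. \tag{13}
$$

*Case A: $D(x)>\max\{1,a_2/a_1\}$ for some $x\ge1$.* Use a long run of mode 1 as the scenario, with $m=2$ and $y=x$. Then (13) gives (12), with $\kappa=D(x)$ and $\gamma=a_1D(x)-a_2$.

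*Case B: there is no such $x$.* By Lemma 1, we must then have $a_2<a_1$ and $D\le1$ everywhere. Consequently $\Delta_2\Phi<\delta$ everywhere: use (13) for $y\ge1$, and $\Delta_2\Phi\le a_2$ for $y\le0$. By Lemma 1 again, choose $x\ge1$ with $D(x)<a_2/a_1$.

The scenario starts with $n$ slots in mode 2. The next $n'$ slots are all in outage with probability $\eta$, and all in mode 1 otherwise. This choice is revealed only after the first $n$ slots. Set $\Lambda'=\Lambda/\eta$.

Let $n'\to\infty$ and then $\eta\to0$. The expected cost at the end of the first phase tends to

$$
f(y)=\Phi(y)+\Lambda(y-x+1)^+.
$$

For fixed $n$, the least cost of the first phase is continuous in this terminal cost. We have $\Delta_2f<\delta$ on $y<x$. Since $\Phi$ is nondecreasing, we also have $\Delta_2f\ge p_2\Lambda\ge\delta$ on $y\ge x$.

Now let $n\to\infty$. Lemma 2 gives $J=\Phi$ on $y<x$, and

$$
J(x)=\frac\delta{p_2}+\mathbb E_{\mu_2}\Phi(x-X)=\Phi(x)+\frac{\delta-\Delta_2\Phi(x)}{p_2}.
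$$

By (13),

$$
\Delta_1J(x)=\Big[1+\frac{p_1}{p_2}\big(1-D(x)\big)\Big]\delta-\frac{p_1}{p_2}\big(a_2-a_1D(x)\big).
$$

Because $D(x)<a_2/a_1<1$, this is (12) with $m=1$, $\kappa>1$ and $\gamma>0$. ∎
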